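# Lipschitz Gradients and Optimal Generic Smoothness in Risk-Neutral Bi-level Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Claus proved that the expectation functional of a bi-level linear program with random right-hand side has a Lipschitz gradient if the distribution has a bounded density and bounded support. We strengthen this result in two ways. First, it suffices that the first moments are finite and that finitely many one-dimensional marginals have bounded densities. Under a rank condition, the latter is also necessary. Second, under the assumptions of Claus and for almost every scaling of the components of the random vector, the gradient has Hölder–Zygmund regularity of order $g/2$. Here, $g$ is the least size of a minimal linear dependence with coefficients of both signs among the rows of the lower-level matrix. For each matrix with such a dependence, this exponent is optimal in the worst case over the remaining data. In particular, if no nonzero row is a positive multiple of another row, the functional has a Hölder continuous Hessian for almost every scaling. We also treat $L^p$ densities, bound the Hausdorff dimension of the exceptional scalings and derive second-order optimality conditions.

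**Keywords** Bi-level stochastic linear programming · Lipschitz gradients · Circuits · Projection theorems · Second-order optimality conditions

**Mathematics Subject Classification** 90C15 · 91A65 · 42B10

## 1 Introduction

We consider a bi-level linear program in which the right-hand side of the follower's constraints is random and is revealed only after the leader has decided. The leader minimizes expected cost. Burtscheidt, Claus and Dempe [2] showed that this expectation is continuously differentiable if the distribution has a density. Claus [3, Theorem 3.1] proved that the gradient is Lipschitz continuous if the density and its support are bounded, and deduced a second-order sufficient optimality condition in terms of generalized Hessians. We ask which distributions yield a Lipschitz gradient, and how much smoothness the assumptions of [3] typically provide.

Theorem 3.1 addresses the first question. It bounds the modulus of continuity of the gradient by the concentration functions of finitely many scalar random variables. Under a rank condition, it gives a matching lower bound. Neither a joint density nor bounded support is required. In the convex special case of two-stage programming, sufficient conditions based on one-dimensional marginals are classical, see [4, 12, 16]. The contribution of Theorem 3.1 is the two-sided estimate for the nonconvex model.

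Theorems 3.2 and 3.3 address the second question. For a fixed lower-level matrix and almost every choice of the scale parameters of the random components, a merely bounded density with bounded support yields a gradient of regularity $g/2$, where $g$ is a combinatorial invariant of the matrix. This exponent cannot be improved. For almost every matrix with $m$ columns, no scaling is needed and the regularity $(m+1)/2$ is attained. The conditions for twice differentiability that we know from two-stage programming (cf. [4, 16]) impose continuity on densities. To our knowledge, Theorems 3.2 and 3.3 are new in that setting as well.

The analytic mechanism comes from harmonic analysis. Falconer [5] and Oberlin and Stein [10] showed that hyperplane integrals of rough functions are regular in almost every direction in dimension at least three, while Besicovitch sets obstruct this in the plane. If the follower's problem has a single circuit, Theorem 3.2 is essentially a statement of this type. Our treatment of exceptional parameters follows the method of Kaufman [8], see also Peres and Schlag [11]. The additional difficulties here are that polyhedral cones replace half-spaces, that only diagonal scalings are available, and that the boundary of the follower's feasibility cone must not be allowed to lower the exponent.

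Section 2 fixes the model, and Sect. 3 states the results. Section 4 decomposes the leader's cost along circuits, and Sect. 5 studies probabilities of translated cones. The main results are proved in Sect. 6. Optimality conditions follow in Sect. 7, and Sect. 8 contains final comments.

## 2 Model and Notation

Let $A\in\mathbb R^{s\times m}$ have rows $a_1^\top,\dots,a_s^\top$, and let $T\in\mathbb R^{s\times n}$, $c\in\mathbb R^n$ and $d,q\in\mathbb R^m$. On the polyhedral cone $K:=\operatorname{ran}A+\mathbb R^s_{\ge0}$ of feasible right-hand sides, define
$$\varphi(b):=\min_y\big\{q^\top y:\ y\in\operatorname*{Argmin}_{y'}\{d^\top y':Ay'\le b\}\big\}.$$
The leader's cost in the optimistic model is $f(x,z):=c^\top x+\varphi(Tx+z)$. We write $\operatorname{dom}f\neq\emptyset$ if $f$ is finite somewhere. In that case, $\varphi$ is finite and Lipschitz continuous on $K$ by [2, Lemma 2.1]. It is also positively homogeneous.

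Let $Z$ be a random vector in $\mathbb R^s$ with law $\mu_Z$. Throughout, we assume $\mathbb E\|Z\|<\infty$. Put
$$F_Z:=\{x:\ Tx+\operatorname{supp}\mu_Z\subseteq K\},\qquad Q_{\mathbb E}(x):=\mathbb E[f(x,Z)]\quad(x\in F_Z).$$
Given a polyhedron $X\subseteq F_Z$, the risk-neutral problem is
$$\min_x\{Q_{\mathbb E}(x):\ x\in X\}.\tag{1}$$

**Circuits.** A *circuit* is a nonzero vector in $\ker A^\top$ whose support is minimal with respect to inclusion. It is *mixed* if it has entries of both signs. Up to scaling, there are finitely many circuits. Let $\mathcal C$ contain one unit vector from each line spanned by a circuit, and set
$$g:=\min\{|\operatorname{supp}\nu|:\ \nu\in\mathcal C\text{ is mixed}\}\in\{2,\dots,s\}\cup\{\infty\}.$$
Thus, $g\ge3$ holds if and only if no nonzero row of $A$ is a positive multiple of another row. Two-sided constraints are compatible with this condition. If $g=\infty$, Lemma 4.1 will show that $Q_{\mathbb E}$ is affine.

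A point $b$ is *regular* if $\nu^\top b\neq0$ for all $\nu\in\mathcal C$. A point $w\in\operatorname{int}K$ is a *wall point* for $\nu\in\mathcal C$ if $\nu$ is the only element of $\mathcal C$ orthogonal to $w$. By Lemma 4.1, at such a point there are $\pi\in\mathbb R^s$ and $\kappa(w)\in\mathbb R$ with
$$\varphi(w+b)=\varphi(w)+\pi^\top b+\kappa(w)\max\{\nu^\top b,0\}\quad\text{for all small }b,\tag{2}$$
and $\kappa(w)$ takes finitely many values. Let $\kappa_\nu$ be the maximum of $|\kappa(w)|$ over the wall points for $\nu$, with $\kappa_\nu:=0$ if there are none. Finally, put
$$\tau_\nu:=\|T^\top\nu\|,\qquad \mathcal N:=\{\nu\in\mathcal C:\kappa_\nu\tau_\nu>0\},\qquad \ell_\nu(\delta):=\sup_{t\in\mathbb R}\mathbb P[t\le\nu^\top Z<t+\delta].$$

**Scalings.** For $\theta\in\mathbb R^s_{>0}$, the expressions $\theta\xi$ and $\theta^{-1}\xi$ are understood componentwise, and $\theta V:=\{\theta v:v\in V\}$. We denote by $Q_\theta:F_{\theta Z}\to\mathbb R$ the expectation functional with $\theta Z$ in place of $Z$. Equivalently, one keeps $Z$ and divides the $i$-th row of $(A,T)$ by $\theta_i$. This preserves sparsity and sign patterns.

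**Function spaces.** Let $D_hu(x):=u(x+h)-u(x)$. For $\sigma>0$, the Hölder–Zygmund space $\Lambda^\sigma(\mathbb R^n)$ consists of the bounded continuous functions with $\|D_h^Nu\|_\infty\le C\|h\|^\sigma$ for all $h$, where $N>\sigma$ is an integer. We use the following facts from [14, Sects. 2.5.7 and 2.5.12]. The space does not depend on $N$ and decreases as $\sigma$ increases. If $\sigma=j+\alpha$ with $j\in\mathbb N_0$ and $0<\alpha<1$, it consists of the $C^j$ functions whose derivatives up to order $j$ are bounded and whose $j$-th derivatives are $\alpha$-Hölder continuous.

A mapping on a subset of $\mathbb R^n$ is *of class* $\Lambda^\sigma$ if its components are restrictions of elements of $\Lambda^\sigma(\mathbb R^n)$. We write $\mathcal H^t$ for the Hausdorff measure, $p':=p/(p-1)$, and $\hat u(\xi):=\int e^{-i\xi^\top z}u(z)\,dz$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive constant factor.

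## 3 Main Results

We begin by showing that the assumption on the support in [3, Theorem 3.1] cannot simply be deleted.

**Example 3.1** Let $A=(1,1)^\top$, $T=(1,0)^\top$, $d=q=-1$ and $c=0$. Then $K=\mathbb R^2$ and $\varphi(b)=-\min\{b_1,b_2\}$. Let $Z$ be uniformly distributed on the set $\{z:z_2>0,\ 0<z_1-z_2<e^{-z_2}\}$, which has area one. The density of $Z$ is bounded, and all moments are finite. However, $Z_1-Z_2$ has the density $-\log t$ on $(0,1)$. Hence,
$$Q_{\mathbb E}'(-t)=-\mathbb P[Z_1-Z_2<t]=t\log t-t\qquad(0<t<1),$$
and $Q_{\mathbb E}'$ is not Lipschitz continuous near $0$.

Unbounded marginal densities are the only obstruction. If $Q_{\mathbb E}$ is differentiable on $\operatorname{int}F_Z$, set
$$\omega(\delta):=\sup\{\|\nabla Q_{\mathbb E}(x)-\nabla Q_{\mathbb E}(x')\|:\ x,x'\in\operatorname{int}F_Z,\ \|x-x'\|\le\delta\}.$$

**Theorem 3.1** *Let $\operatorname{dom}f\ne\emptyset$ and $\operatorname{int}F_Z\neq\emptyset$.*

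*(a) If $\nu^\top Z$ is atomless for all $\nu\in\mathcal N$, then $Q_{\mathbb E}$ is continuously differentiable on $\operatorname{int}F_Z$ and*
$$\omega(\delta)\le\sum_{\nu\in\mathcal N}\kappa_\nu\tau_\nu\,\ell_\nu(\tau_\nu\delta)\qquad(\delta>0).\tag{3}$$
*In particular, if each of these variables has a bounded density $\rho_\nu$, then $\nabla Q_{\mathbb E}$ is Lipschitz continuous with constant $\sum_{\nu\in\mathcal N}\kappa_\nu\tau_\nu^2\|\rho_\nu\|_\infty$.*

*(b) Let $\operatorname{rank}(T,A)=s$. If $Q_{\mathbb E}$ is differentiable on $\operatorname{int}F_Z$, then*
$$\omega(\delta)\ge\kappa_\nu\tau_\nu\,\ell_\nu(\tau_\nu\delta)\qquad(\nu\in\mathcal N,\ \delta>0).\tag{4}$$
*Consequently, under this rank condition, $Q_{\mathbb E}$ has a Lipschitz continuous gradient on $\operatorname{int}F_Z$ if and only if $\nu^\top Z$ has a bounded density for every $\nu\in\mathcal N$.*

**Remark 3.1** If $Z$ has a density bounded by $\alpha$ and a support of diameter $R$, then $\|\rho_\nu\|_\infty\le\alpha R^{s-1}$. Thus, part (a) contains [3, Theorem 3.1]. It also covers every normal distribution, singular or not, for which the variables $\nu^\top Z$, $\nu\in\mathcal N$, have positive variance. If $Z$ has independent components, it is enough that each $\nu\in\mathcal N$ involves one component with a bounded density. The other components may be discrete or constant.

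For higher regularity, let $Z$ have a density $\rho$, and let $\rho_l:=\rho\,\mathbf 1_{l+[0,1)^s}$ for $l\in\mathbb Z^s$. We use the condition
$$\sum_{l\in\mathbb Z^s}\|\rho_l\|_{L^p}<\infty.\tag{5}$$
It holds for every $\rho\in L^p$ with bounded support. By the Cauchy–Schwarz inequality, it also holds with $p=2$ for every bounded density with a finite moment of some order greater than $s$.

**Theorem 3.2** *Let $1<p\le2$, and let $Z$ have a density $\rho$ satisfying (5).*

*(a) Let $A$ be any matrix with $g<\infty$, and let $0\le\beta<g-1$. There is a set $E\subseteq\mathbb R^s_{>0}$ with $\mathcal H^{s-\beta}(E)=0$, depending only on $A,\rho,p,\beta$, such that*
$$\nabla Q_\theta\ \text{ is of class }\ \Lambda^{(g-\beta)/p'}\ \text{ on }\operatorname{int}F_{\theta Z}$$
*for all $\theta\notin E$ and all $n,c,d,q,T$ with $\operatorname{dom}f\neq\emptyset$. In particular, the exponent $g/p'$ is attained for Lebesgue almost every $\theta$.*

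*(b) For Lebesgue almost every $A\in\mathbb R^{s\times m}$, the gradient $\nabla Q_{\mathbb E}$ of the unscaled model is of class $\Lambda^{(m+1)/p'}$ on $\operatorname{int}F_Z$ for all $n,c,d,q,T$ with $\operatorname{dom}f\ne\emptyset$.*

For integer $\beta$, the exponent in (a) is optimal for each individual matrix. Moreover, nothing is gained by passing from square integrable to bounded densities.

**Theorem 3.3** *Let $A$ be any matrix with $g<\infty$, and put $n=s$, $T=I_s$ and $c=0$. There is a choice of $d=q$ with $\operatorname{dom}f\neq\emptyset$ for which the following holds.*

*(a) Let $1<p\le2$ and $\beta\in\{0,1,\dots,g-2\}$. There are a density $\rho\in L^p$ with bounded support, which is bounded if $p=2$, and an $(s-\beta)$-dimensional subspace $M$ meeting $\mathbb R^s_{>0}$, with this property: for $\mathcal H^{s-\beta}$-almost every $\theta\in M\cap\mathbb R^s_{>0}$, the gradient $\nabla Q_\theta$ is not of class $\Lambda^\sigma$ on $\operatorname{int}F_{\theta Z}$ for any $\sigma>(g-\beta)/p'$.*

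*(b) If $g=2$, there is a bounded density with bounded support such that, for almost every $\theta$, the function $Q_\theta$ is not twice continuously differentiable on $\operatorname{int}F_{\theta Z}$.*

Under the assumptions of [3], these results give a dichotomy.

**Corollary 3.1** *For any matrix $A$, the following are equivalent:*

*(i) No nonzero row of $A$ is a positive multiple of another row.*

*(ii) For every bounded density with bounded support and all $n,c,d,q,T$ with $\operatorname{dom}f\neq\emptyset$, the function $Q_\theta$ is twice continuously differentiable on $\operatorname{int}F_{\theta Z}$ for almost every $\theta$.*

*In this case, $\nabla^2Q_\theta$ is bounded and $\frac12$-Hölder continuous for almost every $\theta$. If moreover $g<\infty$, the scalings for which $Q_\theta$ is not twice continuously differentiable form a set of Hausdorff dimension at most $s-g+2$.*

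## 4 On the Geometry of Optimal Bases and Circuits

A *basis* is a set $I$ of $\operatorname{rank}A$ indices whose rows are linearly independent. Let $y_I(b)$ be the least-norm solution of $A_Iy=b_I$, which is linear in $b$. For $j\notin I$, let $\nu_{Ij}$ be the unique element of $\ker A^\top$ with support in $I\cup\{j\}$ and $j$-th entry $1$. For fixed $I$, these vectors are linearly independent circuits, and
$$\nu_{Ij}^\top b=\nu_{Ij}^\top(b-Ay_I(b))=b_j-a_j^\top y_I(b).\tag{6}$$
Thus, $y_I(b)$ is feasible exactly on the full-dimensional cone
$$K_I:=\{b:\ \nu_{Ij}^\top b\ge0\ \ \forall j\notin I\}\subseteq K.$$

The regions of strong stability used in [2, 3] need not be convex. A tie-breaking rule lets us work with the cones $K_I$ instead. This is a lexicographic form of the basis decomposition of Walkup and Wets [15].

**Proposition 4.1** *Let $\operatorname{dom}f\ne\emptyset$. There are a family $\mathcal B$ of bases and vectors $\pi_I\in\mathbb R^s$ such that $\varphi(b)=\pi_I^\top b$ on $K_I$ for $I\in\mathcal B$, and every regular $b\in K$ belongs to $K_I$ for exactly one $I\in\mathcal B$.*

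*Proof* Order the values of $\Phi(y):=(d^\top y,q^\top y,-Ay)$ lexicographically. Let $\mathcal B$ consist of the bases $I$ such that $\Phi(h)\succeq0$ whenever $A_Ih\le0$. If $I\in\mathcal B$ and $b\in K_I$, then $y_I(b)$ minimizes $\Phi$ on $\{y:Ay\le b\}$. Hence, $\varphi(b)=q^\top y_I(b)=:\pi_I^\top b$.

Let $b\in K$ be regular. The lexicographic minimum of $\Phi$ exists, because $\varphi(b)$ is finite and $-Ay\ge-b$ on the feasible set. The minimizers form a face, which contains a minimal face. Therefore, some $y_I(b)$ is a minimizer. By (6) and regularity, the active constraints at $y_I(b)$ are exactly those in $I$. Every $h$ with $A_Ih\le0$ is thus a feasible direction, and so $I\in\mathcal B$. All minimizers have the same value of $Ay$ and hence the same active set. This gives uniqueness. □

In particular, regular points of $K$ are interior points, and $\varphi$ is linear near each of them.

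**Lemma 4.1** *Let $\operatorname{dom}f\neq\emptyset$.*

*(a) The expansion (2) holds at every wall point. The numbers $\kappa(w)$ form a finite set. If $w$ is a wall point for $\nu$, then so is $w+Ay$ for every $y$, and $\kappa(w+Ay)=\kappa(w)$.*

*(b) For regular $b,b'\in K$, we have $\nabla\varphi(b')-\nabla\varphi(b)=\sum_{\nu\in\mathcal C}t_\nu\nu$, where $|t_\nu|\le\kappa_\nu$, and $t_\nu=0$ unless $\nu^\top b$ and $\nu^\top b'$ have opposite signs.*

*(c) A circuit $\nu\ge0$ satisfies $\nu^\top b\ge0$ on $K$. Hence, $\kappa_\nu=0$ unless $\nu$ is mixed.*

*Proof* (a) A small ball around $w$ lies in $K$ and meets no circuit hyperplane other than $\nu^\perp$. On each of its two open halves, the signs of all circuits are constant. Thus, the halves lie in cones $K_I$ and $K_{I'}$ with $I,I'\in\mathcal B$. By continuity of $\varphi$, the vector $\pi_{I'}-\pi_I$ is a multiple of $\nu$. This proves (2) and the finiteness. The last claim holds since $K$, the cones $K_I$ and the circuit hyperplanes are invariant under translation by $\operatorname{ran}A$.

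(b) Move $b'$ slightly so that it avoids the finitely many hyperplanes $\mathbb Rb+(\nu^\perp\cap\tilde\nu^\perp)$, where $\nu\neq\tilde\nu$ belong to $\mathcal C$. This changes neither the signs nor the gradient at $b'$. The segment $[b,b']\subseteq\operatorname{int}K$ now crosses each separating circuit hyperplane once, at a wall point, and it meets no other circuit hyperplane. Add up the jumps given by (2).

(c) If $Ay\le b$, then $\nu^\top b\ge\nu^\top Ay=0$. So $\nu^\perp$ does not meet $\operatorname{int}K$. □

Conversely, every mixed circuit produces a kink for suitable costs.

**Lemma 4.2** *Let $\nu=\nu^+-\nu^-\in\mathcal C$ be mixed, with positive and negative parts $\nu^\pm$ and support $J$. Let $w$ be the indicator vector of the complement of $J$, and let $d=q=-A^\top\nu^+$. Then a neighborhood of $w$ lies in $K$, and on this neighborhood*
$$\varphi(b)=-(\nu^+)^\top b+\max\{\nu^\top b,0\}.$$

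*Proof* As $A^\top\nu^+=A^\top\nu^-$, every feasible $y$ satisfies $d^\top y\ge\max\{-(\nu^+)^\top b,-(\nu^-)^\top b\}$, which is the claimed value.

Let $b$ be close to $w$, and suppose $\nu^\top b\le0$. Choose $j$ with $\nu_j<0$. The rows in $J\setminus\{j\}$ are independent, so some $y$ with $\|y\|\lesssim\|b_J\|$ satisfies these constraints with equality. The slack of row $j$ is $\nu^\top b/\nu_j\ge0$. The constraints outside $J$ hold because $y$ is small. Moreover, $d^\top y=-(\nu^+)^\top b$. For $\nu^\top b\ge0$, exchange the roles of $\nu^+$ and $\nu^-$. □

The normals of $K_I$ span all of $\ker A^\top$, which may contain vectors with fewer than $g$ nonzero entries. The next result removes such vectors by inclusion–exclusion. A related use of inclusion–exclusion, for singular normal distributions, appears in [6].

For a basis $I$ and an index set $S$ disjoint from $I$, put
$$O_{IS}:=\{b:\ \nu_{Ij}^\top b<0\ \ \forall j\in S\},\qquad V_{IS}:=\operatorname{span}\{\nu_{Ij}:j\in S\}.$$
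Let $\mathcal S$ be the set of pairs $(I,S)$ with $O_{IS}\cap K\ne\emptyset$. This finite set depends only on $A$.

**Theorem 4.1** *For $(I,S)\in\mathcal S$, every nonzero vector in $V_{IS}$ has at least $g$ nonzero entries. If $\operatorname{dom}f\ne\emptyset$ and $Z$ has a density, then $Q_{\mathbb E}$ is differentiable on $\operatorname{int}F_Z$, with*
$$\nabla Q_{\mathbb E}(x)=c+T^\top\mathbb E[\nabla\varphi(Tx+Z)]=c+\sum_{(I,S)\in\mathcal S,\ I\in\mathcal B}(-1)^{|S|}\,\mathbb P[Tx+Z\in O_{IS}]\;T^\top\pi_I.\tag{7}$$

*Proof* Every $v\in\ker A^\top$ with support in $I\cup S$ equals $\sum_{j\in S}v_j\nu_{Ij}$, since the difference is a kernel vector supported in $I$.

Let $0\ne v\in V_{IS}$. Its support contains the support of a circuit $\nu$, and so $\nu=\sum_{j\in S}\nu_j\nu_{Ij}$. If $\nu$ were not mixed, we could assume $\nu\ge0$. Then $\nu^\top b<0$ on $O_{IS}$, whereas $\nu^\top b\ge0$ on $K$. This contradicts $(I,S)\in\mathcal S$. Hence, $\nu$ is mixed and $|\operatorname{supp}v|\ge g$.

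For $x\in\operatorname{int}F_Z$, the point $Tx+Z$ is almost surely a regular point of $K$. As $\varphi$ is Lipschitz continuous, dominated convergence yields differentiability and the first equality in (7). At regular points of $K$, Proposition 4.1 gives $\nabla\varphi=\sum_{I\in\mathcal B}\pi_I\mathbf 1_{K_I}$. Finally,
$$\mathbf 1_{K_I}(b)=\prod_{j\notin I}\big(1-\mathbf 1_{\{\nu_{Ij}^\top b<0\}}\big)=\sum_S(-1)^{|S|}\mathbf 1_{O_{IS}}(b),$$
and the terms with $(I,S)\notin\mathcal S$ vanish on $K$. □

## 5 Properties of the Cone Probabilities

In this section, $1<p\le2$ and $Z$ has a density $\rho$ satisfying (5). For $\gamma>0$ and a subspace $V\subseteq\mathbb R^s$, define
$$\Sigma_{\gamma,l}(V):=\left(\int_{\mathbb R^s}|\hat\rho_l(\xi)|^{p'}\frac{(1+\|\xi\|)^\gamma}{(1+\operatorname{dist}(\xi,V))^{s}}\,d\xi\right)^{1/p'},\qquad\Sigma_\gamma(V):=\sum_{l\in\mathbb Z^s}\Sigma_{\gamma,l}(V).$$
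By Fatou's lemma, $\Sigma_\gamma$ is lower semicontinuous on the set of subspaces of any fixed dimension. We first show that it controls the probabilities in (7).

**Proposition 5.1** *Let $\Sigma_\gamma(V)<\infty$, and let $v_1,\dots,v_k\in V$ be linearly independent. Then*
$$W(u):=\mathbb P[v_i^\top(u+Z)<0,\ i=1,\dots,k]$$
*belongs to $\Lambda^\sigma(\mathbb R^s)$ with $\sigma=(\gamma+1)/p'$.*

*Proof* Shrinking $V$ does not increase $\Sigma_\gamma$, so we may assume that $v_1,\dots,v_k$ span $V$. Let $v_{k+1},\dots,v_s$ be an orthonormal basis of $V^\perp$, and let $B$ be the matrix with rows $v_i^\top$. Fix a nonnegative $\eta\in C_c^\infty(\mathbb R)$ whose integer translates sum to one. Set
$$P(b):=\prod_{i\le k}\mathbf 1_{[-1,0)}(v_i^\top b)\prod_{i>k}\eta(v_i^\top b),\qquad P_l(u):=\int P(u+z)\rho_l(z)\,dz.$$
The translates $P(\cdot+B^{-1}j)$ with $j\in\mathbb N_0^k\times\mathbb Z^{s-k}$ sum to the indicator function of the cone. Hence,
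$$W(u)=\sum_{l\in\mathbb Z^s}\ \sum_{j\in\mathbb N_0^k\times\mathbb Z^{s-k}}P_l(u+B^{-1}j).\tag{8}$$
Each $P_l$ is continuous, and the diameter of its support is bounded independently of $l$. The number of nonzero terms in the inner sum is therefore bounded uniformly in $u$ and $l$. All constants below are independent of $l$.

Write $\xi=\sum_i\zeta_iv_i$, so that $\operatorname{dist}(\xi,V)=\|(\zeta_i)_{i>k}\|$. In these coordinates, $\hat P$ is a constant times a product of one-dimensional Fourier transforms. The first $k$ factors are $O((1+|\zeta_i|)^{-1})$, and the others decay rapidly. Thus,
$$|\hat P(\xi)|\,(1+\operatorname{dist}(\xi,V))^s\lesssim\prod_{i=1}^s(1+|\zeta_i|)^{-1}.$$
If $\|\xi\|\ge\lambda$, then $|\zeta_i|\gtrsim\lambda$ for some $i$. Since $p>1$, the integral of the $p$-th power of the right-hand side over $\{\|\xi\|\ge\lambda\}$ is $\lesssim(1+\lambda)^{1-p}$. As $|\hat P_l|=|\hat P|\,|\hat\rho_l|$, Hölder's inequality gives, for all $\lambda\ge0$,
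$$\int_{\|\xi\|\ge\lambda}|\hat P_l|\,d\xi\lesssim\Sigma_{\gamma,l}(V)\,(1+\lambda)^{-\gamma/p'}(1+\lambda)^{(1-p)/p}=\Sigma_{\gamma,l}(V)\,(1+\lambda)^{-\sigma}.$$

Fourier inversion now yields $\|P_l\|_\infty\lesssim\Sigma_{\gamma,l}(V)$. For an integer $N>\sigma$ and $h\ne0$, it yields
$$\begin{aligned}\|D_h^NP_l\|_\infty&\lesssim\int\min\{1,\|h\|\|\xi\|\}^N|\hat P_l(\xi)|\,d\xi\\&=N\|h\|^N\int_0^{1/\|h\|}\lambda^{N-1}\int_{\|\xi\|\ge\lambda}|\hat P_l|\,d\xi\,d\lambda\ \lesssim\ \Sigma_{\gamma,l}(V)\,\|h\|^\sigma.\end{aligned}$$
Apply $D_h^N$ to (8). For each $u$, $h$ and $l$, a uniformly bounded number of indices $j$ contributes. Summation over $l$ gives $\|D_h^NW\|_\infty\lesssim\Sigma_\gamma(V)\|h\|^\sigma$. Finally, $W$ is bounded, and it is continuous because $Z$ has a density. □

The next lemma quantifies how far diagonal scalings move a subspace that contains no sparse vectors.

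**Lemma 5.1** *Let $2\le r\le s$, and let $V\neq\{0\}$ be a subspace whose nonzero vectors have at least $r$ nonzero entries. Let $\Theta\subset\mathbb R^s_{>0}$ be compact. There are $C,\delta_0>0$ such that, for all unit vectors $\xi$ and all $0<\delta\le\delta_0$, the set*
$$\Theta(\xi,\delta):=\{\theta\in\Theta:\ \operatorname{dist}(\xi,\theta V)\le\delta\}$$
*can be covered by at most $C\delta^{-(s-r+1)}$ balls of radius $C\delta$.*

*Proof* All constants depend only on $V$ and $\Theta$. For $\theta\in\Theta(\xi,\delta)$, we have $\operatorname{dist}(\theta^{-1}\xi,V)\lesssim\delta$ and $\|\theta^{-1}\xi\|\gtrsim1$. The $r$-th largest absolute value of the entries is continuous and positive on the unit sphere of $V$, so it has a positive minimum there. Consequently, if $\delta_0$ is small and $\Theta(\xi,\delta)\neq\emptyset$, at least $r$ entries of $\xi$ satisfy $|\xi_i|\gtrsim1$. Let $J$ consist of $r-1$ such indices.

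No nonzero vector of $V$ is supported in $J$. By equivalence of norms,
$$\|\zeta\|\lesssim\operatorname{dist}(\zeta,V)+\|\zeta_{J^c}\|\qquad(\zeta\in\mathbb R^s).\tag{9}$$
Cover the projection of $\Theta$ onto the coordinates in $J^c$ by $\lesssim\delta^{-(s-r+1)}$ cubes of side length $\delta$. Suppose that $\theta,\tilde\theta\in\Theta(\xi,\delta)$ project into the same cube. For $\zeta=\theta^{-1}\xi-\tilde\theta^{-1}\xi$, the right-hand side of (9) is $\lesssim\delta$. Since $|\xi_i|\gtrsim1$ on $J$, it follows that $|\theta_i-\tilde\theta_i|\lesssim\delta$ for $i\in J$. Thus, the part of $\Theta(\xi,\delta)$ above each cube has diameter $\lesssim\delta$. □

**Proposition 5.2** *Let $r$ and $V$ be as in Lemma 5.1, let $0\le\beta<r-1$, and put $\gamma:=r-1-\beta$. Then*
$$E_V:=\{\theta\in\mathbb R^s_{>0}:\ \Sigma_\gamma(\theta V)=\infty\}$$
*is a Borel set with $\mathcal H^{s-\beta}(E_V)=0$.*

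*Proof* The set is Borel by lower semicontinuity. Suppose that $\mathcal H^{s-\beta}(E_V)>0$. Frostman's lemma [9, Theorem 8.8] provides a probability measure $\vartheta$ with compact support $\Theta\subseteq E_V$ such that every ball of radius $\delta$ has measure $\lesssim\delta^{s-\beta}$. Lemma 5.1 gives
$$\vartheta(\Theta(\xi,\delta))\lesssim\delta^{s-\beta}\delta^{-(s-r+1)}=\delta^\gamma$$
for unit vectors $\xi$ and $\delta\le\delta_0$. For $\delta>\delta_0$, this bound is trivial. As $\gamma<s$, we obtain for $\|\xi\|\ge1$
$$\int\frac{\vartheta(d\theta)}{(1+\operatorname{dist}(\xi,\theta V))^s}\lesssim\sum_{j\ge0}2^{-js}\,\vartheta\Big(\Theta\Big(\frac{\xi}{\|\xi\|},\frac{2^j}{\|\xi\|}\Big)\Big)\lesssim(1+\|\xi\|)^{-\gamma}.$$
The resulting estimate also holds for $\|\xi\|<1$, since the integral is at most one. Jensen's inequality, Tonelli's theorem and the Hausdorff–Young inequality yield
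$$\int\Sigma_{\gamma,l}(\theta V)\,\vartheta(d\theta)\le\Big(\int\Sigma_{\gamma,l}(\theta V)^{p'}\vartheta(d\theta)\Big)^{1/p'}\lesssim\|\hat\rho_l\|_{L^{p'}}\lesssim\|\rho_l\|_{L^p},$$
uniformly in $l$. By (5), the function $\theta\mapsto\Sigma_\gamma(\theta V)$ is $\vartheta$-integrable. This contradicts $\Theta\subseteq E_V$. □

## 6 Proofs of the Main Results

*Proof of Theorem 3.1* (a) Suppose first that $Z$ has a density. Let $x,x'\in\operatorname{int}F_Z$ with $\|x-x'\|\le\delta$. The numbers $\nu^\top(Tx+Z)$ and $\nu^\top(Tx'+Z)$ have opposite signs only if $\nu^\top Z$ lies in a fixed open interval of length at most $\tau_\nu\delta$. Hence, (3) follows from the first equality in (7) and Lemma 4.1(b).

In general, let $U$ be uniformly distributed on $[0,1]^s$ and independent of $Z$. For $\epsilon>0$, the vector $Z+\epsilon U$ has a density, and its concentration functions are bounded by those of $Z$. Since $K+\mathbb R^s_{\ge0}=K$, we have $F_Z\subseteq F_{Z+\epsilon U}$. The corresponding expectation functionals converge to $Q_{\mathbb E}$ uniformly on $F_Z$ as $\epsilon\downarrow0$.

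Their gradients are uniformly bounded and have the right-hand side of (3) as a common modulus of continuity on $\operatorname{int}F_Z$. This modulus tends to zero with $\delta$, because continuous distribution functions are uniformly continuous. By the Arzelà–Ascoli theorem, a subsequence of the gradients converges locally uniformly. Therefore, $Q_{\mathbb E}$ is continuously differentiable and satisfies (3). The Lipschitz bound follows from $\ell_\nu(\delta)\le\|\rho_\nu\|_\infty\delta$.

(b) Fix $\nu\in\mathcal N$ and a wall point $w$ for $\nu$ with $|\kappa(w)|=\kappa_\nu$. By the rank condition and Lemma 4.1(a), we may assume $w=Tv$ for some $v\in\mathbb R^n$. We move far out along $v$, where only this wall contributes.

Fix $x_0\in F_Z$. As $w\in\operatorname{int}K$, we have $Rw+T(x-x_0)\in K$ for all $x$ in a given bounded set once $R$ is large. Adding $Tx_0+z\in K$ for $z\in\operatorname{supp}\mu_Z$ shows $Rv+x\in F_Z$. So any bounded set, translated by $Rv$, eventually lies in $\operatorname{int}F_Z$.

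Put $e:=T^\top\nu/\tau_\nu$ and
$$\phi_R(t):=Q_{\mathbb E}(Rv+te)-Rc^\top v-R\varphi(w).$$
By homogeneity and (2), for each $b$ and all sufficiently large $R$,
$$\varphi(Rw+b)-R\varphi(w)=\pi^\top b+\kappa(w)\max\{\nu^\top b,0\}.$$
The absolute value of the left-hand side is $\lesssim\|b\|$ whenever $Rw+b\in K$. By dominated convergence, $\phi_R$ converges pointwise to a function $\phi$ which, up to an affine term, equals $\kappa(w)\,\mathbb E[\max\{\tau_\nu t+\nu^\top Z,0\}]$.

Fix $t\in\mathbb R$ and $\epsilon>0$. For large $R$, the mean value theorem gives
$$\big|\phi_R(t+\delta+\epsilon)-\phi_R(t+\delta)-\phi_R(t+\epsilon)+\phi_R(t)\big|\le\epsilon\,\omega(\delta).$$
Let $R\to\infty$, divide by $\epsilon$, and let $\epsilon\downarrow0$. Up to an additive constant, the right derivative of $\phi$ at $t$ is $\kappa(w)\tau_\nu\mathbb P[\nu^\top Z\ge-\tau_\nu t]$. Thus,
$$\kappa_\nu\tau_\nu\,\mathbb P[-\tau_\nu(t+\delta)\le\nu^\top Z<-\tau_\nu t]\le\omega(\delta).$$
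Taking the supremum over $t$ proves (4).

If $\omega(\delta)\le L\delta$, then (4) shows that the distribution function of $\nu^\top Z$ is Lipschitz continuous. So $\nu^\top Z$ has a bounded density. The converse is part (a). □

*Proof of Theorem 3.2* (a) By Theorem 4.1, Proposition 5.2 applies with $r=g$ and $\gamma=g-1-\beta$ to each $V_{IS}$ with $(I,S)\in\mathcal S$ and $S\ne\emptyset$. Let $E$ be the union of the finitely many sets $E_{V_{IS}}$. It depends only on $A,\rho,p,\beta$ and satisfies $\mathcal H^{s-\beta}(E)=0$.

For $\theta\notin E$, apply (7) to $\theta Z$. The terms with $S=\emptyset$ are constant. For the others,
$$\mathbb P[Tx+\theta Z\in O_{IS}]=\mathbb P\big[(\theta\nu_{Ij})^\top(\theta^{-1}Tx+Z)<0\ \ \forall j\in S\big],$$
where the vectors $\theta\nu_{Ij}$, $j\in S$, form a basis of $\theta V_{IS}$. By Proposition 5.1, this is a function in $\Lambda^{(g-\beta)/p'}(\mathbb R^s)$ evaluated at $\theta^{-1}Tx$. Composition with a linear map preserves the estimate that defines this space.

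(b) If $s\le m$, almost every $A$ has no circuits, and $Q_{\mathbb E}$ is then affine. Let $s>m$, and let $\mathcal G$ be the open set of matrices in which any $m$ rows are independent. Its complement is a null set. For $A\in\mathcal G$, every nonzero vector of $\ker A^\top$ has at least $m+1$ nonzero entries.

The set $\mathcal E:=\{A\in\mathcal G:\Sigma_m(\ker A^\top)=\infty\}$ is Borel. We have
$$\ker\big(\operatorname{diag}(\theta)^{-1}A\big)^\top=\theta\ker A^\top.$$
Proposition 5.2 with $r=m+1$ and $\beta=0$ therefore shows that, for each $A\in\mathcal G$, we have $\operatorname{diag}(\theta)^{-1}A\notin\mathcal E$ for almost every $\theta$. By Fubini's theorem, there is one $\theta$ for which this holds for almost every $A$. Hence, $\mathcal E$ is a null set. For $A\in\mathcal G\setminus\mathcal E$, apply Proposition 5.1 with $V=\ker A^\top$ and $\gamma=m$ to the terms of (7). □

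*Proof of Theorem 3.3* Choose a mixed $\nu\in\mathcal C$ whose support $J$ has $g$ elements, and take $d=q$ and $w$ from Lemma 4.2. In part (b), put $\beta=0$. Let $k:=g-\beta\ge2$, and choose a $k$-dimensional subspace $H$ with $\nu\in H\subseteq\mathbb R^J$. The linear map $\theta\mapsto\theta\nu$ sends $\mathbb R^s$ onto $\mathbb R^J$. Hence,
$$M:=\{\theta\in\mathbb R^s:\ \theta\nu\in H\}$$
has dimension $s-\beta$, and it contains $(1,\dots,1)^\top$.

We shall construct a nonzero function $\tilde\rho\ge0$ on $H$ with bounded support. The $H$-component of $Z$ is given the density $\tilde\rho/\int\tilde\rho$. The $H^\perp$-component is independent of it and uniformly distributed on the unit ball of $H^\perp$. For a unit vector $e\in H$, set
$$G_e(t):=\int_{\{z\in H:\ e^\top z\le t\}}\tilde\rho(z)\,dz.$$

Let $\theta\in M\cap\mathbb R^s_{>0}$ and $e(\theta):=\theta\nu/\|\theta\nu\|$. By homogeneity, the formula of Lemma 4.2 holds on a ball around $Rw$ whose radius is proportional to $R$. For $t$ in any prescribed bounded interval and $R$ large, we thus have $Rw-t\nu\in\operatorname{int}F_{\theta Z}$ and
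$$\nu^\top\nabla Q_\theta(Rw-t\nu)=-\nu^\top\nu^++\mathbb P[\nu^\top(\theta Z)>t]=1-\nu^\top\nu^+-\frac{G_{e(\theta)}(t/\|\theta\nu\|)}{\int\tilde\rho}.\tag{10}$$
It remains to make $G_{e(\theta)}$ irregular for almost every $\theta$. We choose $\tilde\rho$ at random and write $\mathbf P$ for probabilities with respect to this choice.

(a) Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi=1$ on $[-1,1]$ and $\int t^i\psi(t)\,dt=0$ for $i=0,\dots,k$. Such a function is obtained by correcting the moments of a cutoff function outside $[-1,1]$. For each $j\ge1$, we define finitely many functions $\chi_{ji}\ge0$, supported in the unit ball of $H$, such that
$$\Big(\sum_i\Big|\int_H\psi(2^je^\top z)\chi_{ji}(z)\,dz\Big|^2\Big)^{1/2}\gtrsim2^{-jk/p'}\tag{11}$$
uniformly in $j$ and in unit vectors $e\in H$.

For $p<2$, take the single function $\chi_{j1}:=2^{jk/p}\mathbf 1_{\{\|z\|\le2^{-j}\}}$. Its $L^p$ norm does not depend on $j$, and (11) is immediate.

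For $p=2$, take the Voronoi partition of the unit sphere of $H$ generated by a maximal $2^{-j-1}$-separated set. Its cells have diameter at most $2^{-j}$ and surface measure $\gtrsim2^{-j(k-1)}$. Let $\chi_{ji}$ be the indicator function of the sector $\{tu:0<t\le1,\ u\text{ in the }i\text{-th cell}\}$. Then $\sum_i\chi_{ji}\le1$. The cells cover the $(k-2)$-dimensional unit sphere of $H\cap e^\perp$, so the number of cells meeting it is $\gtrsim2^{j(k-2)}$. On the corresponding sectors, we have $|e^\top z|\le2^{-j}$ and thus $\psi(2^je^\top z)=1$. The sum of squares in (11) is therefore $\gtrsim2^{j(k-2)}2^{-2j(k-1)}=2^{-jk}$, as required.

With independent variables $U_{ji}$, uniformly distributed on $[0,1]$, put
$$\tilde\rho:=\sum_{j\ge1}j^{-2}\sum_iU_{ji}\chi_{ji},\qquad L_j(e):=\int_H\psi(2^je^\top z)\tilde\rho(z)\,dz.$$
The function $\tilde\rho$ belongs to $L^p(H)$, is bounded if $p=2$, and is almost surely nonzero.

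By Ball's cube slicing theorem [1], a finite sum $\sum_i\lambda_iU_{ji}$ with $\lambda\ne0$ has a density bounded by $\sqrt2/\|\lambda\|$. Conditioning on the variables of all levels other than $j$ and using (11), we get
$$\mathbf P\big[\,|L_j(e)|\le j^{-4}2^{-jk/p'}\big]\lesssim j^{-2}.$$
For each fixed $e$, the Borel–Cantelli lemma shows that almost surely
$$|L_j(e)|>j^{-4}2^{-jk/p'}\quad\text{for all large }j.\tag{12}$$
The quantities $L_j(e)$ are jointly measurable in $e$ and the coefficients. By Fubini's theorem, we can fix a realization $\tilde\rho\ne0$ for which (12) holds with $e=e(\theta)$ for $\mathcal H^{s-\beta}$-almost every $\theta\in M\cap\mathbb R^s_{>0}$.

Suppose that, for such a $\theta$, the gradient is of class $\Lambda^\sigma$ with $\sigma>k/p'$. After decreasing $\sigma$, we may assume that it is not an integer and that $\sigma<k$. By (10) and Taylor's formula, $G_e(t)$ equals a polynomial of degree less than $k$ plus $O(|t|^\sigma)$ near $0$. The integral of $\psi'$ against such a polynomial vanishes. Hence,
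$$L_j(e)=\int\psi(2^jt)\,dG_e(t)=-\int\psi'(t)\,G_e(2^{-j}t)\,dt=O(2^{-j\sigma}),$$
which contradicts (12).

(b) Now $H$ is a plane. By Besicovitch's theorem (see [13, Chap. 7, Sect. 4]), it contains a compact set of area zero that includes a unit segment in every direction. Choose $\epsilon_j\downarrow0$ so quickly that the closed $\epsilon_j$-neighborhoods $B_j$ of this set satisfy $\operatorname{area}(B_{j+1})\le\epsilon_j/2$. With independent variables $U_j$, uniformly distributed on $[0,1]$, put
$$\tilde\rho:=\sum_{j\ge1}U_j\mathbf 1_{B_j\setminus B_{j+1}}\le1.$$

Fix $e$, choose $t$ such that the line $\{z\in H:e^\top z=t\}$ contains one of the segments, and let
$$Y_j:=\frac{G_e(t+\epsilon_j)-G_e(t-\epsilon_j)}{2\epsilon_j}.$$
The strip $\{|e^\top z-t|\le\epsilon_j\}$ meets $B_j$ in a set of area at least $2\epsilon_j$. So the coefficient of $U_j$ in $Y_j$ is at least $3/4$, while its coefficient in $Y_{j-1}$ is at most $1/4$. It follows that $\mathbf P[|Y_j-Y_{j-1}|\le\epsilon]\le4\epsilon$ for all $\epsilon>0$ and $j\ge2$. By Fatou's lemma, the sequence $(Y_j)$ converges with probability zero. Thus, almost surely, $G_e\notin C^1(\mathbb R)$.

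This event is jointly measurable in $e$ and the coefficients. Indeed, $G_e$ is continuous and is constant on each side of a bounded interval. It therefore belongs to $C^1(\mathbb R)$ exactly when the functions $N(G_e(\cdot+1/N)-G_e)$ converge uniformly as $N\to\infty$, and the corresponding Cauchy condition can be tested at rational points. Fubini's theorem gives a realization $\tilde\rho\neq0$ with $G_{e(\theta)}\notin C^1(\mathbb R)$ for almost every $\theta$. Applying (10) on a sufficiently long interval completes the proof. □

*Proof of Corollary 3.1* Condition (i) means $g\ge3$. If it fails, Theorem 3.3(b) refutes (ii). If $g=\infty$, then $Q_\theta$ is affine by Lemma 4.1. If $3\le g<\infty$, apply Theorem 3.2(a) with $p=2$. The choice $\beta=0$ gives an exponent of at least $3/2$. Every $\beta<g-2$ gives an exponent greater than $1$, which yields the dimension bound. □

**Remark 6.1** The exceptional set in Corollary 3.1 cannot be omitted when $g<\infty$. Take the data of Theorem 3.3, and let $Z$ be uniformly distributed on a cube with an edge parallel to $\nu$. Then $\nu^\top Z$ is uniformly distributed on an interval. By the first equality in (10), $Q_\theta$ is not twice differentiable everywhere for $\theta=(1,\dots,1)^\top$.

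## 7 Second-Order Optimality Conditions

Let $X\subseteq\operatorname{int}F_Z$, let $Q_{\mathbb E}$ be differentiable on $\operatorname{int}F_Z$, and let $\mathcal T$ be the tangent cone to $X$ at $\bar x\in X$. We call $\bar x$ *stationary* if $\nabla Q_{\mathbb E}(\bar x)^\top h\ge0$ for all $h\in\mathcal T$. The critical cone is
$$\mathcal K:=\{h\in\mathcal T:\ \nabla Q_{\mathbb E}(\bar x)^\top h=0\}.$$
Problem (1) has *quadratic growth* at $\bar x$ if $Q_{\mathbb E}(x)\ge Q_{\mathbb E}(\bar x)+L\|x-\bar x\|^2$ for some $L>0$ and all $x\in X$ near $\bar x$. We denote Clarke's generalized Jacobian of $\nabla Q_{\mathbb E}$ by $\partial^2Q_{\mathbb E}$.

Part (a) below extends the sufficient condition of [3, Theorem 7.1] to a larger class of distributions. Part (b) gives a condition that is also necessary. Once the regularity is known, the argument is standard.

**Theorem 7.1** *Let $\operatorname{dom}f\neq\emptyset$ and $\bar x\in X\subseteq\operatorname{int}F_Z$.*

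*(a) Suppose that $\nu^\top Z$ has a bounded density for all $\nu\in\mathcal N$. If $\bar x$ is stationary and $h^\top Hh>0$ for all $H\in\partial^2Q_{\mathbb E}(\bar x)$ and $h\in\mathcal K\setminus\{0\}$, then quadratic growth holds at $\bar x$.*

*(b) Suppose that no nonzero row of $A$ is a positive multiple of another row. Let $Z=\theta Z_0$, where $Z_0$ has a bounded density with bounded support and $\theta$ lies outside a null set that depends only on $A$ and the law of $Z_0$. Then quadratic growth holds at $\bar x$ if and only if $\bar x$ is stationary and $h^\top\nabla^2Q_{\mathbb E}(\bar x)h>0$ for all $h\in\mathcal K\setminus\{0\}$.*

*Proof* In (a), the gradient is Lipschitz continuous by Theorem 3.1. In (b), we take the null set from Theorem 3.2(a) with $p=2$ and $\beta=0$, or the empty set if $g=\infty$. Then $Q_{\mathbb E}$ is twice continuously differentiable, so that $\partial^2Q_{\mathbb E}(\bar x)=\{\nabla^2Q_{\mathbb E}(\bar x)\}$.

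Suppose that $\bar x$ is stationary and quadratic growth fails. Then there are $t_j\downarrow0$ and unit vectors $h_j\to h$ with $x_j:=\bar x+t_jh_j\in X$ and $Q_{\mathbb E}(x_j)-Q_{\mathbb E}(\bar x)\le t_j^2/j$. The Taylor formula for functions with locally Lipschitz gradient [7] gives
$$Q_{\mathbb E}(x_j)-Q_{\mathbb E}(\bar x)=t_j\nabla Q_{\mathbb E}(\bar x)^\top h_j+\tfrac12t_j^2\,h_j^\top H_jh_j,$$
where $H_j$ belongs to $\partial^2Q_{\mathbb E}$ at a point of $[\bar x,x_j]$. This multifunction is locally bounded and has a closed graph. Along a subsequence, we thus have $H_j\to H\in\partial^2Q_{\mathbb E}(\bar x)$.

The first-order term is nonnegative by stationarity. Dividing by $t_j$ yields $h\in\mathcal K$, and dividing by $t_j^2$ yields $h^\top Hh\le0$. This proves sufficiency in both parts.

For necessity in (b), note that a local minimizer is stationary. If $h\in\mathcal K$, then $\bar x+th\in X$ for small $t>0$, since $X$ is a polyhedron. Taylor's formula and quadratic growth give $h^\top\nabla^2Q_{\mathbb E}(\bar x)h\ge2L\|h\|^2$. □

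## 8 Conclusions

The regularity of the expectation functional is governed by the mixed circuits of the lower-level matrix. Bounded marginal densities along the circuits in $\mathcal N$ guarantee a Lipschitz gradient, and they are necessary for it when $\operatorname{rank}(T,A)=s$. For bounded densities with bounded support, the size $g$ of the smallest mixed circuit determines the regularity $g/2$ that can be guaranteed for the gradient at almost every scaling.

We have not characterized Lipschitz gradients without the rank condition, and the optimality of Theorem 3.2(a) has been shown only for integer values of $\beta$. It would also be useful to know whether the additional derivatives improve the convergence of quadrature rules or Newton-type methods for (1).
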